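# A ONE-STEP PROOF OF DIMENSIONALITY REDUCTION BY STRUCTURALLY RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Do, Gan, Chen, Nguyen and Tran showed that a Structurally Random Matrix (SRM) with $\mathcal{O}(\epsilon^{-2}\log^3 N)$ rows preserves the pairwise distances of $N\ge d$ points in $\mathbb{R}^d$ up to a factor $1\pm\epsilon$, with probability at least $1-1/N$. The usual proof shows that the randomized signal is flat, conditions on that event, and then analyzes the sampling. This paper gives a proof with no flattening step. We expand one even moment of the distortion, apply the arithmetic–geometric mean inequality to each term, and count the terms that survive. The argument is self-contained and does not need $N\ge d$. A small variation recovers the known sharper bound $\mathcal{O}(\epsilon^{-2}\log^2 N)$.

***Index Terms*—** Johnson–Lindenstrauss, structurally random matrices, subsampled randomized Hadamard transform, moment method.

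## 1. INTRODUCTION

Dense random projections are costly to store and to apply. Structurally random matrices, which originate in compressed sensing, replace them by a sign change, a fast transform and a random selection of coordinates. For $0<M\le d$, an SRM is

$$\mathbf{\Phi}=\sqrt{\frac dM}\,\mathbf{DFR}, \tag{1}$$

where

- $\mathbf R$ is diagonal, with independent uniform signs $\sigma_1,\dots,\sigma_d$ on its diagonal.
- $\mathbf F$ is a fixed $d\times d$ orthogonal or unitary matrix with $|F_{ij}|^2\le c/d$ for all $i,j$. Necessarily $c\ge1$. One can take $c=1$ for the Fourier and Walsh–Hadamard transforms and $c=2$ for the DCT.
- $\mathbf D$ keeps coordinate $i$ when $\rho_i=1$. The selectors $\rho_i\in\{0,1\}$ have mean $p=M/d$ and are independent of each other and of $\mathbf R$. Thus $M$ is the expected number of rows.

As in the Johnson–Lindenstrauss (JL) lemma [1], the goal for a set $\mathcal P\subset\mathbb R^d$ of $N$ points is

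$$(1-\epsilon)\|\mathbf u-\mathbf v\|^2\le\|\mathbf{\Phi u}-\mathbf{\Phi v}\|^2\le(1+\epsilon)\|\mathbf u-\mathbf v\|^2\quad\text{for all }\mathbf u,\mathbf v\in\mathcal P. \tag{2}$$

The main theorem of T. Do *et al.* [2, Theorem 3.1] says that, for $N\ge d$ and constant $c$, a dimension $M=\mathcal O(\epsilon^{-2}\log^3N)$ gives (2) with probability at least $1-1/N$.

This paper derives that theorem from one short computation. The obstacle is that the transform coefficients of a randomized signal are dependent. It is usually overcome by bounding all of them simultaneously. However, once a moment of the distortion is expanded, the arithmetic–geometric mean (AM–GM) inequality bounds each term by moments of *individual* coefficients, and their dependence no longer matters.

## 2. BACKGROUND

The simplest earlier proof that we know follows the two-stage plan of N. Ailon and B. Chazelle [3]. Hoeffding's inequality bounds one transform coefficient, and a union bound extends this to all $d$ of them. One conditions on the resulting event, applies Bernstein's or Chernoff's inequality to the sampling, and chooses the flatness threshold so that both failure probabilities are small. This is the proof in [2], and it is still the route taken in the recent text of A. Bandeira *et al.* [4, Theorem 7.4]. With a better variance estimate than that of [2], it gives $\mathcal O(\epsilon^{-2}\log^2N)$ for $N\ge d$. J. Tropp [5] follows the same plan for subspaces.

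The closest earlier work uses moments. M. Cohen *et al.* [6, Appendix A.2] avoid the flatness event by means of the noncommutative Khintchine and Hanson–Wright inequalities. T. Ahle and J. Knudsen [7, Theorem 3], building on an analysis by J. Nelson, use Khintchine's inequality and a Rosenthal-type inequality involving the largest summand. Both obtain bounds independent of $d$, but both still freeze the signs, invoke a general inequality for independent sums, and control a maximum. A third route, due to F. Krahmer and R. Ward [8], passes through the restricted isometry property, which is considerably harder to establish.

The proof below has no maximum over coefficients, no conditioning, no threshold to tune, and no Bernstein or Rosenthal inequality. Its ingredients are classical. Termwise comparison of moments appears in D. Achlioptas's analysis of matrices with independent entries [9]. Counting index sequences is standard in tail bounds under limited independence [10] and in the analysis of sparse JL transforms [11]. Our contribution is the observation that AM–GM reduces the SRM theorem to such a count. We claim no new asymptotic bound.

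## 3. THEORETICAL ANALYSIS

**Theorem 3.1.** *Let $\mathcal P$ be a set of $N\ge2$ points in $\mathbb R^d$, let $0<\epsilon\le1$, and put $k=\lceil\log_2N\rceil$. If $\mathbf\Phi$ is the SRM (1) with*

$$M\ge128\,c^2\epsilon^{-2}k^3,$$

*then (2) holds with probability at least $1-1/N$.*

*Proof.* We use Khintchine's classical bound for even moments: for $\mathbf a\in\mathbb C^d$ and an integer $m\ge1$,

$$E\Big|\sum_ja_j\sigma_j\Big|^{2m}\le1\cdot3\cdots(2m-1)\,\|\mathbf a\|^{2m}\le\big(m\|\mathbf a\|^2\big)^m. \tag{3}$$

To see this, expand the power. A term has mean zero unless its $2m$ indices can be matched in equal pairs. There are $1\cdot3\cdots(2m-1)$ matchings, and the terms compatible with any one of them have total modulus $\|\mathbf a\|^{2m}$. The second inequality is AM–GM.

**Proposition 3.1.** *For every unit vector $\mathbf w$ and every integer $1\le k\le M$,*

$$E\big(\|\mathbf{\Phi w}\|^2-1\big)^{2k}\le\Big(\frac{16c^2k^3}{M}\Big)^k.$$

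*Proof.* Put $q=2k$, $z_i=|(\mathbf{FRw})_i|^2$ and $\delta_i=\rho_i-p$. Since $\sum_iz_i=1$, we have $\|\mathbf{\Phi w}\|^2-1=p^{-1}\sum_i\delta_iz_i$. The selectors are independent of the signs, so

$$E\big(\|\mathbf{\Phi w}\|^2-1\big)^q=p^{-q}\sum_{i_1,\dots,i_q}E[z_{i_1}\cdots z_{i_q}]\;E[\delta_{i_1}\cdots\delta_{i_q}]. \tag{4}$$

For the first factor, apply AM–GM and then (3) with $a_j=F_{ij}w_j$, for which $\|\mathbf a\|^2\le c/d$:

$$0\le E[z_{i_1}\cdots z_{i_q}]\le\frac{Ez_{i_1}^q+\dots+Ez_{i_q}^q}{q}\le\Big(\frac{cq}{d}\Big)^q. \tag{5}$$

The second factor vanishes if some index occurs exactly once. Otherwise the sequence takes $r\le k$ distinct values, and the factor has modulus at most $p^r$, because $E|\delta_i|^m\le E\delta_i^2\le p$ for $m\ge2$.

For $r\le k$, at most $\binom qr d^rk^{q-r}$ sequences take $r$ distinct values: choose the $r$ positions at which a new value appears, choose those values, and copy an earlier value into each remaining position. Since $dp=M\ge k$, the right side of (4) is at most

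$$\Big(\frac{cq}{M}\Big)^q\sum_{r=1}^k\binom qrM^rk^{q-r}\le\Big(\frac{cq}{M}\Big)^q\,2^q(Mk)^k=\Big(\frac{16c^2k^3}{M}\Big)^k.\qquad\square$$

Markov's inequality and the assumption on $M$ now give, for each unit vector $\mathbf w$,

$$P\big(\big|\|\mathbf{\Phi w}\|^2-1\big|>\epsilon\big)\le\Big(\frac{16c^2k^3}{\epsilon^2M}\Big)^k\le8^{-k}\le N^{-3}.$$

A union bound over the $\binom N2$ normalized differences $\mathbf w=(\mathbf u-\mathbf v)/\|\mathbf u-\mathbf v\|$ proves the theorem. $\square$

This is the full statement of [2, Theorem 3.1], with the same matrix, the same success probability and the same order in $c$, $\epsilon$ and $N$. The hypothesis $N\ge d$ was not used.

## 4. FURTHER RESULTS

This section is not needed for Theorem 3.1. It shows that the same expansion also matches the improved two-stage bound mentioned in Section 2. The only change is to apply AM–GM to the repeated factors alone.

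**Proposition 4.1.** *Theorem 3.1 remains true under the weaker assumption $M\ge96\,c\,\epsilon^{-2}k^2$.*

*Proof.* Group the surviving sequences in (4) by their pattern, that is, by which positions hold equal indices. For $1\le r\le k$ put $s=q-r$, so that $k\le s<2k$. By the count above, there are at most $\binom qrk^s$ patterns with $r$ distinct values.

Fix such a pattern, and call its values $j_1,\dots,j_r$ in order of first appearance. Then $z_{i_1}\cdots z_{i_q}$ equals $z_{j_1}\cdots z_{j_r}$ times $s$ repeated factors. By AM–GM on the repeated factors, it is at most an average of $s$ terms of the form $z_{j_1}\cdots z_{j_r}z_{j_b}^s$, where the labels $b$ depend only on the pattern. Since $\sum_iz_i=1$, each such term, summed over all $j_1,\dots,j_r$, gives $\sum_iz_i^{s+1}$.

Now apply (3) with $m=s+1$. Here $\|\mathbf a\|^2=Ez_i\le c/d$, and $3\cdot5\cdots(2s+1)\le(s+2)^s\le(3k)^s$. Therefore

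$$E\sum_iz_i^{s+1}\le\Big(\frac{3ck}{d}\Big)^s\sum_iEz_i=\Big(\frac{3ck}{d}\Big)^s.$$

The pattern thus contributes at most $p^{r-q}(3ck/d)^s=(3ck/M)^s$ to (4). As $M\ge3ck^2$,

$$E\big(\|\mathbf{\Phi w}\|^2-1\big)^{q}\le\sum_{r=1}^k\binom qr\Big(\frac{3ck^2}{M}\Big)^{q-r}\le\Big(\frac{12ck^2}{M}\Big)^k\le\Big(\frac{\epsilon^2}{8}\Big)^k.$$

Markov's inequality and the union bound finish the proof as before. $\square$

## 5. CONCLUSIONS

The distance-preserving property of an SRM can be proved without showing that the randomized signal is flat. The proof of Theorem 3.1 uses only two facts about the squared transform coefficients: they sum to one, and each separately has a small $q$-th moment. AM–GM and a count of index sequences do the rest. Since only one moment is expanded, the proofs also apply unchanged when the selectors are $2k$-wise independent and the signs are $4k$-wise independent, provided the two families are independent of each other.
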